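# Superlinear Window Decrements Can Defeat Fluid-Model Design Rules for a Class of TCP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window update rules for the Transmission Control Protocol (TCP) are usually certified on a fluid model, which tracks one average window for each set of flows. On this basis, Prabhakar and Raina propose an increment $i(w)=\alpha w^{-m}$ per acknowledgment and a decrement $d(w)=\beta w^n$ per loss. They allow any $n>0$, and for small drop-tail buffers of size $B$ they require $i<\pi/(2B)$. We ask how far this guarantee extends to the many-flow (mean-field) model, in which each flow has its own Markovian window, bounded below by a minimum window. It fails for every $n>1$. If $m$ and $\beta$ are small enough, then for every $\alpha>0$ and $B\ge1$, a single link of suitable capacity has at least three equilibria, one of them linearly unstable. The same holds for every $m<B$ when the minimum window is low enough and $n$ is large. The cause is that throughput can increase with the loss probability. When such flows share the link with a suitable population of long-delay Reno, Compound or Scalable flows, the equilibrium can be unique and unstable. In contrast, for $n\le1$ every network has at most one equilibrium. Thus $n=1$ is the largest exponent for which uniqueness is guaranteed throughout the family.

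## I. Introduction

A loss-based TCP algorithm is specified by two functions of its window: the increment $i(w)$ applied on each acknowledgment, and the decrement $d(w)$ applied on each loss. Fluid models [2] turn these functions into a delay differential equation by replacing the random window with its mean. A design rule obtained in this way is useful if it also governs the population of flows that the equation approximates.

The stability theory of fluid models is well developed. Johari and Tan [3] treated equal round-trip times, Vinnicombe [4] treated heterogeneous ones, and Raina, Towsley and Wischik [5] related stability to buffer size. Prabhakar and Raina [1] consider general window functions, mixtures of variants and arbitrary topologies. Their small-buffer condition, $i<\pi/(2B)$, places no bound on the decrement. They propose the family $i=\alpha w^{-m}$, $d=\beta w^n$, leaving $\beta$ and $n$ free for tuning, and list packet-level verification as future work.

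Models that retain the randomness of the window have been studied separately. Stationary laws for additive increase and multiplicative decrease appear in [6], [7]. The closest work to ours is that of Ott and Swanson [8]. They study the same power-law family with a minimum window, for one flow at a fixed loss probability, under the assumption $n\le1$. Mean-field limits for flows with multiplicative decrease were established in [9], [10], and uniqueness of their equilibria on particular topologies was studied in [11]. Multiple equilibria or regimes are known to arise from protocols that react to different congestion signals [12] and from flows that switch on and off [13]. Networks of queues can also oscillate [14]. Our examples use one link, one congestion signal, permanent flows and no queue dynamics. They persist however small the increment and the delay are.

We show that the conditions of [1] cannot be extended from the fluid model to the many-flow model. For every $n>1$, suitable members of the proposed family have a throughput that increases with the loss probability over some range. This produces multiple equilibria and linear instability. With a second variant at a longer round-trip time, it produces a link whose only equilibrium is unstable. We also identify the slope condition on $d$ that restores uniqueness on all networks, and show that it is sharp. These results do not contradict the analysis of the fluid equation in [1], and they do not assert that Reno, Compound or Scalable TCP is unstable on its own.

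Section II sets out the models. Section III studies throughput at a fixed loss probability. Section IV treats a single link, and Section V adds a second variant. Section VI gives a design guideline for arbitrary networks. Section VII examines the delay in the acknowledgment clock, and Section VIII concludes.

## II. Models

### A. The fluid model

Class $j$ has a population $P_j>0$ of flows, a route $R_j$, a round-trip time $T_j$, and a forward delay $T_{jl}$ to link $l$. The fluid model of [1] is

$$T_j\dot w_j(t)=w_j(t-T_j)\big[i_j(w_j(t))(1-q_j(t))-d_j(w_j(t))\,q_j(t)\big],\tag{1}$$

$$1-q_j(t)=\prod_{l\in R_j}\big(1-p_l(t-T_j+T_{jl})\big),\qquad y_l(t)=\sum_{j:\,l\in R_j}\frac{P_j\,w_j(t-T_{jl})}{T_j}.\tag{2}$$

For small and intermediate drop-tail buffers, respectively, the loss probability at a link of capacity $C_l$ is

$$p_l=\min\{(y_l/C_l)^B,1\},\qquad p_l=(1-C_l/y_l)^+,\tag{3}$$

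with $B\ge1$. For nonincreasing $i_j$ and increasing $d_j$, the sufficient conditions of [1] for local stability are

$$i_j(w_j^*)<\frac{\pi}{2B}\ \ \text{(small buffers)},\qquad d_j(w_j^*)<\frac\pi2\ \ \text{(one intermediate buffer)}.\tag{4}$$

We have rewritten the second condition using the equilibrium relation $i_j(1-q_j)/q_j=d_j$.

A decrement cannot exceed the window, so we impose a minimum window $w_{\min}>0$, as in [8]. We call an algorithm *admissible* if $i$ is positive, nonincreasing and $C^1$, and $d(w)=\min\{d_0(w),w-w_{\min}\}$ with $d_0$ positive, continuous, nondecreasing and unbounded. The family proposed in [1, Sec. IX], with constant increments also allowed, becomes

$$i(w)=\alpha w^{-m},\qquad d(w)=\min\{\beta w^n,\ w-w_{\min}\},\qquad \alpha,\beta,n>0,\ m\ge0.\tag{5}$$

This $d$ is strictly increasing. If $\alpha w_{\min}^{-m}<\pi/(2B)$, the small-buffer condition holds at every window size.

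### B. The many-flow model

A flow with window $w$ receives feedback at rate $w/T_j$. Acknowledgments raise the window continuously, and losses occur at random. Thus, for test functions $f$,

$$T_j\frac{d}{dt}\mathbb Ef(w)=\mathbb E\Big[w\Big((1-q_j(t))\,i_j(w)f'(w)+q_j(t)\big(f(w-d_j(w))-f(w)\big)\Big)\Big].\tag{6}$$

Equations (2) and (3) are kept, including their delays, with $w_j$ now denoting the mean window of class $j$. This is a mean-field model of the type in [10], and we take it as our starting point. An *equilibrium* consists of constant probabilities $0<q_j<1$ and stationary window laws that satisfy (2), (3) and (6).

Taking $f(w)=w$ and replacing the window by its mean gives (1), except that the prefactor is $w_j(t)$. The bracket in (1) vanishes at equilibrium, so this difference affects neither the equilibria nor the linearization. Hence (4) applies unchanged to the fluid approximation of (6).

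Fix one class, a constant loss probability $q$, and a window scale $W$. Put $v=w/W$ and

$$c=\frac{w_{\min}}W,\quad \iota(v)=\frac{i(Wv)}{i(W)},\quad g(v)=v-\frac{d(Wv)}W,\quad \epsilon=(1-q)i(W),\quad \theta=\frac q{1-q}\,\frac W{i(W)}.\tag{7}$$

In time units of $T/\epsilon$, the scaled window $V_t\in[c,\infty)$ has generator

$$\mathcal Lf=v\,\iota(v)f'+\mathcal Jf,\qquad \mathcal Jf=\theta v\,(f\circ g-f).\tag{8}$$

Let $\mu$ be a stationary law, and let $\bar v=\mu(v)$ be its mean.

We also use the *packet clock* $dk=V_t\,dt$, a device that goes back to [6]. In this clock the window, written $U_k$, grows at speed $\iota$ and jumps to $g(U)$ at the points of a Poisson process of rate $\theta$. Its stationary law is $\sigma(dv)=v\,\mu(dv)/\bar v$, so

$$1/\bar v=\sigma(1/v).\tag{9}$$

### C. Linearization at a single link

Let $\eta$ be the relative perturbation of the odds $q/(1-q)$. Since $\mu\mathcal L=0$, the perturbation $\nu$ of the window law satisfies $\dot\nu=\nu\mathcal L+\eta\,\mu\mathcal J$ to first order.

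Because $d$ is unbounded, $\mathcal Lv^k\le\text{const}-v^k$ for $k=1,2$. Hence $\mu(v^2)<\infty$ and $\mathbb E_xV_t\le x+\text{const}$. For $\operatorname{Re}z>0$, let $\mathcal R_z$ be the resolvent of $V$, and put
$$r_z(x)=\int_0^\infty e^{-zt}\,\mathbb E_xV_t\,dt .$$
The input $\eta=e^{zt}$ has the response $\nu=e^{zt}\mu\mathcal J\mathcal R_z$. The relative change in the mean window is $-G(z)e^{zt}$, where

$$G(z)=\theta\,\sigma(r_z-r_z\circ g),\qquad |G(z)|\le\frac{\text{const}}{\operatorname{Re}z}.\tag{10}$$

At the link, (3) gives $\eta=K\,\delta y/y$. Here $K=B/(1-q)$ for a small buffer and $K=1/q$ for an intermediate buffer. If class $j$ carries a fraction $\gamma_j$ of the load, the characteristic function in the original time units is

$$\Delta(s)=1+K\sum_j\gamma_j\,e^{-sT_j}\,G_j(sT_j/\epsilon_j).\tag{11}$$

We call an equilibrium *unstable* if $\Delta$ has a zero with positive real part. The linearized equations then have an exponentially growing solution. On the positive real axis, $\Delta$ is real and continuous, and it tends to $1$ at infinity. It therefore suffices to find $s>0$ with $\Delta(s)<0$.

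## III. Throughput at a Fixed Loss Probability

Consider (5) with $n>1$. Choose $W=\beta^{-1/(n-1)}$, and assume $W>w_{\min}$. Then

$$\iota(v)=v^{-m},\qquad g(v)=\max\{v-v^n,\,c\},\qquad 0<c<1.\tag{12}$$

The function $v-v^n$ decreases near $v=1$, so a late loss can leave a flow with a smaller window than an early loss would. Frequent losses can therefore prevent deep cuts.

The Appendix proves that the stationary law is unique, together with the following facts.

- **(A1)** $\bar v(\theta)$ is differentiable with locally bounded derivative, and $G(0^+)=-\theta\bar v'/\bar v$.
- **(A2)** $\bar v'(\theta)\le0$ whenever $\bar v(\theta)\ge1$.

Our aim is to establish the *inversion condition*

$$\frac{\bar v(\theta_2)}{\bar v(\theta_1)}>\Big(\frac{\theta_2}{\theta_1}\Big)^{1/B}\quad\text{for some }\theta_1<\theta_2.\tag{13}$$

This condition involves only $m$, $n$, $c$ and $B$. It does not involve $\alpha$ or $T$. Define
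$$H(v)=\frac{v^{m+1}}{m+1},\qquad g_n=\max_{v\ge0}(v-v^n),\qquad \hat g=\max\{g_n,c\}<1,\qquad \tau=\int_c^1v^{m-1}dv .$$
The quantity $\tau$ is the scaled time needed to grow from $c$ to $1$ without a loss.

In the packet clock, $H(U)$ grows at unit speed. In stationarity, the time since the last loss is exponential and independent of the window just before that loss, which has law $\sigma$. Hence

$$H(U)\overset{d}{=}H(Y)+\xi/\theta,\tag{14}$$

where $U\sim\sigma$, the variable $Y\in[c,\hat g]$ has the law of $g(U)$, and $\xi$ is an independent unit exponential. It follows that $\sigma$ has density $v^m\phi(v)$, with

$$\phi(v)=\theta\,\mathbb E\big[e^{-\theta(H(v)-H(Y))};\,Y<v\big],\tag{15}$$

and that

$$e^{-\theta H(t)}\le\sigma(v>t)\le e^{-\theta(H(t)-H(\hat g))}.\tag{16}$$

For a continuous function $a$ of polynomial growth, put $A(v)=\int_c^va$. Stationarity applied to $A$ gives

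$$\int_c^\infty a\,\phi\,dv=\sigma(v^{-m}a)=\theta\,\sigma(A-A\circ g).\tag{17}$$

For $a=v^{m-1}$, these expressions equal $1/\bar v$ by (9).

We record the behaviour at extreme loss rates. Since $\phi\le\theta$, the law $\sigma$ escapes to infinity as $\theta\to0$. Next, (17) with $a=1$ gives $\theta\sigma(v-g)\le c^{-m}$. We also have $v-g(v)\ge c^{n-1}(v-c)$ and, by Jensen's inequality, $\bar v\le\sigma(v)$. Therefore

$$\bar v\to\infty\ \text{ as }\theta\to0,\qquad 0\le\bar v-c\le c^{1-n-m}/\theta.\tag{18}$$

### A. An arbitrary exponent $n>1$

Fix $n>1$ and put
$$u_0=\frac{1+g_n}2,\qquad \delta=\frac{u_0^2-g_n^2}2,\qquad D=-\log(1-u_0^{n-1}).$$
Suppose $\tau\ge\max\{1,\log(1/g_n)\}$. Since $m\tau\le1$ and $\tau\le\log(1/c)$, we have $m\le1$ and $\hat g=g_n$. We apply (17) with $a=v^{m-1}$.

For $v\ge1$, a loss sends the window to $c$, so $A(v)-A(g(v))\ge\tau$. At $\theta=1$, (16) then gives
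$$1/\bar v(1)\ge\tau/e .$$

For an upper bound, we split the range at $u_0$.

- If $v\le u_0$, then $A(v)-A(g(v))\le\log(v/g(v))\le D$.
- If $v>u_0$, then $A(v)-A(g(v))\le\tau+(v-1)^+$.

By (16), $\sigma(v>u_0)\le e^{-\theta\delta}$, and $\sigma(v>t)\le e^{-\theta(t-1)}$ for $t\ge1$. Hence

$$1/\bar v(\theta)\le\theta D+1+\tau\theta e^{-\theta\delta}.\tag{19}$$

Choose $\theta_2>1$, depending only on $n$, such that $\theta_2^2e^{-\theta_2\delta}<1/(2e)$. If also $\tau\ge2e\theta_2(\theta_2D+1)$, then (19) gives $1/\bar v(\theta_2)<\tau/(e\theta_2)$. Thus $\bar v(\theta_2)/\bar v(1)>\theta_2$, and (13) holds for every $B\ge1$.

### B. An arbitrary exponent $m$

Now fix $m\ge0$, $c\in(0,1)$ and $\rho\in(0,1)$. Let $n\to\infty$ with $\theta=\rho n$.

Put $\psi=\phi/\phi(1)$. By (15), $\phi e^{\theta H}$ is nondecreasing, and it is constant on $(\hat g,\infty)$. Also $H(v)-H(1)\ge\log v$ for all $v>0$. Hence
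$$\psi(v)\le e^{\theta(H(1)-H(v))}\le v^{-\rho n},$$
with equality in the first bound when $v>\hat g$.

Take $a=v^m$ or $a=v^{m-1}$ in (17), and substitute $v=r^{1/n}$ on the right:
$$\int_c^\infty a\,\psi\,dv=\rho\int_{c^n}^\infty v^{m+1}\psi(v)\big[A(v)-A(g(v))\big]\frac{dr}r .$$

The maximum defining $g_n$ is attained at $n^{-1/(n-1)}$, so $g_n^n<1/n$ and $\hat g^{\,n}\to0$. For fixed $r>0$ we therefore have
$$v\to1,\qquad \psi(v)\to r^{-\rho},\qquad g(v)\to\max\{1-r,c\}.$$

For $r\le1$, we have $v-g(v)\le r$, so the integrand is at most a constant times $r^{-\rho}$. For $r>1$, we have $v^{m+1}A(v)\le\text{const}\cdot v^{2m+2}$, so for large $n$ the integrand is at most a constant times $r^{-1-\rho/2}$. Dominated convergence and Fubini's theorem give
$$\int_c^\infty a\,\psi\,dv\ \to\ \rho\int_0^\infty r^{-1-\rho}\int_{\max\{1-r,c\}}^1a(v)\,dv\,dr=\int_c^1a(v)(1-v)^{-\rho}dv .$$

Taking the ratio of the two choices of $a$,

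$$\bar v(\rho n)\ \to\ F(\rho):=\frac{\int_c^1v^m(1-v)^{-\rho}dv}{\int_c^1v^{m-1}(1-v)^{-\rho}dv}\in(c,1).\tag{20}$$

As $\rho\uparrow1$,
$$1-F(\rho)=\frac{\int_c^1v^{m-1}(1-v)^{1-\rho}dv}{\int_c^1v^{m-1}(1-v)^{-\rho}dv}=(\tau+o(1))(1-\rho).$$
With $\rho_1=1-2h$ and $\rho_2=1-h$, it follows that
$$\frac{\log(F(\rho_2)/F(\rho_1))}{\log(\rho_2/\rho_1)}\to\tau\qquad\text{as }h\to0 .$$
If $B\tau>1$, we may fix a small $h$ and then take $n$ large to obtain (13). Together, the two subsections prove the following.

**Proposition 1.** *The inversion condition (13) holds in each of these cases.*

*(a) $n>1$ and $B\ge1$ are arbitrary, and $\tau\ge\tau_0(n)$ for a finite constant $\tau_0(n)$.*

*(b) $B\tau>1$ and $n\ge n_0(m,c,B)$ for a finite constant $n_0(m,c,B)$.*

Note that $\tau=(1-c^m)/m$ for $m>0$, and $\tau=\log(1/c)$ for $m=0$. For given $n>1$ and $w_{\min}$, case (a) therefore covers all sufficiently small $m$ and $\beta$. Case (b) covers every $m<B$ once $c$ is small enough. It does not always need a low minimum window: with Reno's exponent $m=1$ and $w_{\min}=W/2$, it applies to every $B>2$.

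### C. A numerical instance

Take the default increment of Scalable TCP [15], a quadratic decrement, and a minimum window of one packet:

$$i(w)=0.01,\qquad d(w)=\min\{10^{-5}w^2,\ w-1\}.\tag{21}$$

Then $W=10^5$, $c=10^{-5}$, $\hat g=1/4$ and $\theta=10^7q/(1-q)$.

At $\theta=1$, (9) and (14) give $1/\bar v=\mathbb E[e^YE_1(Y)]$, where $E_1$ is the exponential integral. The function $e^yE_1(y)$ is decreasing, and $\mathbb P(Y=c)\ge1/e$ by (16). Since $E_1(10^{-5})>10.93$ and $e^{1/4}E_1(1/4)>1.34$,
$$1/\bar v(1)>10.93\,e^{-1}+1.34\,(1-e^{-1})>4.86 .$$

At $\theta=12$, we use the inequality $-\log(1-v)\le0.151+2.3v^2$ on $[0,0.8]$. To verify it, evaluate $-\log(1-v)-2.3v^2$ at its interior local maximum $v\approx0.3194$ and at $v=0.8$. The values are below $0.1502$ and $0.138$.

It follows that $\log(v/g)\le0.151+2.3(v-g)$ on $[c,0.8]$. Indeed, where the minimum window is active in this range, $v\le5c$ and the left side is below $0.151$. For $v>0.8$ we use $\log(v/g)\le\log(1/c)+(v-1)^+$. Since $\theta\sigma(v-g)=1$, (16) and (17) give
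$$1/\bar v(12)\le12(0.151)+2.3+12\,e^{-6.6}\log10^5+e^{-9}<4.31 .$$

The mean window is thus below $20{,}600$ packets at $q\approx10^{-7}$, and above $23{,}200$ packets at $q\approx1.2\times10^{-6}$. Over the same range, the fluid model predicts a fall from about $100{,}000$ to about $28{,}900$ packets.

Since $4.86/4.31>12^{1/21}$, condition (13) holds for $B\ge21$. The design condition $0.01<\pi/(2B)$ holds for $B\le157$.

## IV. A Single Bottleneck Link

Consider one class with $n>1$ and $P=1$ on a link of capacity $C$. Let $\varrho(q)$ be the value of $y/C$ that produces loss probability $q$. It equals $q^{1/B}$ for a small buffer and $1/(1-q)$ for an intermediate buffer. Regard $q$ as a function of $\theta$ through (7). The equilibria are the solutions of

$$\Phi(\theta):=\log\bar v(\theta)-\log\varrho(q(\theta))=\log(CT/W).\tag{22}$$

By (A1) and (11),

$$\theta\,\Phi'(\theta)=-G(0^+)-\frac1K=-\frac{\Delta(0^+)}K .\tag{23}$$

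An equilibrium at which $\Phi'>0$ is therefore unstable.

By (18), $\Phi\to+\infty$ as $\theta\to0$. As $\theta\to\infty$, $\Phi$ tends to $\log c$ for a small buffer and to $-\infty$ for an intermediate buffer. In both cases the limit lies below every value of $\Phi$.

Suppose that $\Phi(\theta_1)<\Phi(\theta_2)$ for some $\theta_1<\theta_2$. Choose a subinterval on which $\Phi$ passes from the first value to the second while staying strictly between them in its interior. The mean value theorem gives a point $\theta^*$ in this subinterval with
$$\Phi'(\theta^*)>0,\qquad \Phi(\theta_1)<\Phi(\theta^*)<\Phi(\theta_2).$$
Choose $C$ so that $\theta^*$ solves (22). This equilibrium is unstable. The intermediate value theorem gives two further equilibria, one below $\theta_1$ and one above $\theta_2$.

### A. Small drop-tail buffers

Since $q(\theta_2)/q(\theta_1)<\theta_2/\theta_1$, condition (13) implies $\Phi(\theta_1)<\Phi(\theta_2)$ for every $\alpha$. We have proved the following.

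**Theorem 1.** *Let algorithm (5), with $n>1$ and $w_{\min}<W$, satisfy (13), as it does in either case of Proposition 1. For every $\alpha>0$ and $T>0$, there is a capacity at which the many-flow model on one small-buffer link has at least three equilibria. One of them has a positive real characteristic root.*

By taking $\alpha$ small, we can satisfy the small-buffer condition in (4) at all window sizes and by any margin. The fluid model of the same link has exactly one equilibrium, because $i/(i+d)$ is strictly decreasing. For algorithm (21), both (4) and the conclusion of Theorem 1 hold whenever $21\le B\le157$.

### B. Intermediate drop-tail buffers

Fix $m\ge0$ and $W>w_{\min}$, and let $\beta=W^{1-n}$. By Section III-B, we can choose $\rho_1<\rho_2<1$ and $b$ with $F(\rho_1)<F(\rho_2)<b<1$. Put $\theta_k=\rho_kn$. For large $n$,
$$\bar v(\theta_1)<\bar v(\theta_2)<b,\qquad Wb^n<\pi/2 .$$

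As $\alpha\to0$, we have $q(\theta_k)\to0$, so eventually $\Phi(\theta_1)<\Phi(\theta_2)$. The capacity constructed above then satisfies $CT<W\bar v(\theta_2)$.

The fluid equilibrium solves $w\,d(w)/(i(w)+d(w))=CT$. The left side is increasing in $w$, and its value at $w=bW$ tends to $bW$ as $\alpha\to0$. For small $\alpha$, therefore, $w^*<bW$ and $d(w^*)<Wb^n<\pi/2$.

**Theorem 2.** *Fix $m\ge0$, $W>w_{\min}$ and $T>0$, and let $\beta=W^{1-n}$. For all large $n$, and then all small $\alpha$, there is an intermediate-buffer link whose fluid equilibrium satisfies (4), while the many-flow model has at least three equilibria, one of them unstable.*

## V. Impact of Multiple TCP Variants and Heterogeneous Delays

Theorem 1 leaves room for the other equilibria to be stable. We now remove them by adding a second variant.

Let class 1 be as in Theorem 1. Let class 2 use
$$i_2(w)=\alpha_2w^{-m_2},\qquad d_2(w)=\beta_2w,\qquad \alpha_2>0,\quad 0\le m_2\le1,\quad 0<\beta_2<1,$$
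on $(0,\infty)$, with no minimum window. This covers Reno, Compound and Scalable TCP as modelled in [1]. The bounds of Section II-C hold for this class too.

In the packet clock of class 2, $w^{m_2+1}$ grows linearly and is multiplied by $(1-\beta_2)^{m_2+1}$ at each loss. Its unique stationary law is that of a constant times
$$\frac{1-q}q\sum_{k\ge0}(1-\beta_2)^{(m_2+1)k}\,\xi_k,$$
where the $\xi_k$ are independent unit exponentials. The reciprocal of this sum has finite mean, as its first two terms show. By (9), the mean window of class 2 is proportional to $\theta^{-\kappa}$, where $\kappa=1/(1+m_2)$ and $\theta$ is the parameter of class 1.

The equilibrium equation on a small-buffer link is therefore

$$X+\lambda Z=\frac{CT_1}{P_1W},\qquad X=\bar v\,q^{-1/B},\qquad Z=\theta^{-\kappa}q^{-1/B},\tag{24}$$

where $\lambda$ is proportional to $P_2/T_2$. The map $\theta\mapsto Z$ is a decreasing diffeomorphism of $(0,\infty)$, so we may regard $X$ as a function of $Z$. It has the following properties.

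- By (A1), $X'$ is locally bounded. By (13), $X'<0$ somewhere.
- By (18) and (A2), $X'\ge0$ beyond some point $Z_{\max}$.
- As $Z\to0$, (18) and $1-q=O(1/\theta)$ give $X-c=O(1/\theta)=O(Z)$. Hence $X-c\le LZ$ on $(0,Z_{\max}]$ for some $L$. Also $X>c$ everywhere.

Put $M=1+\kappa B$. We claim that there is a point $Z^*$ with $\ell^*:=-X'(Z^*)>0$ such that every chord of the graph of $X$ with an endpoint at $Z^*$ has slope greater than $-M\ell^*$.

Suppose not. Start from any $Z_0$ with $\ell_0:=-X'(Z_0)>0$. Given $Z_k$, there is a chord over an interval $[z_-,z_+]$, with $Z_k$ as an endpoint, whose slope is at most $-M\ell_k$. The mean value theorem gives $Z_{k+1}$ in this interval with $\ell_{k+1}:=-X'(Z_{k+1})\ge M\ell_k$. All the $Z_k$ lie in $(0,Z_{\max}]$, and
$$M\ell_k(z_+-z_-)\le X(z_-)-c\le Lz_- .$$
It follows that
$$\frac{Z_k}{Z_{k+1}}\le\frac{z_+}{z_-}\le1+\frac L{M^{k+1}\ell_0}.$$
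The product of these bounds converges, so the $Z_k$ remain in a compact subset of $(0,\infty)$. But $\ell_k\to\infty$, which contradicts the local boundedness of $X'$. This proves the claim.

Choose $P_2/T_2$ so that $\lambda=M\ell^*$, and choose $C$ so that $Z^*$ solves (24). A second solution would give a chord from $Z^*$ of slope $-\lambda$. The equilibrium is therefore unique.

Differentiating $X$ and $Z$ with respect to $\theta$ at this equilibrium gives
$$K\theta\bar v'=\bar v+\ell^*(1+\kappa K)\,\theta^{-\kappa}>\bar v+\lambda\theta^{-\kappa},$$
since $K>B$. The share of class 1 is $\gamma_1=\bar v/(\bar v+\lambda\theta^{-\kappa})$. By (A1), the inequality says that $1+K\gamma_1G_1(0^+)<0$. We can therefore fix a small $s_0>0$ with
$$1+K\gamma_1e^{-s_0T_1}G_1(s_0T_1/\epsilon_1)<0 .$$

Now let $T_2\to\infty$ with $P_2/T_2$ fixed. The equilibrium does not change, and by (10) the class 2 term in $\Delta(s_0)$ tends to zero. Hence $\Delta(s_0)<0$ for all large $T_2$.

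**Theorem 3.** *Let class 1 satisfy the hypotheses of Theorem 1, with any $\alpha$, $T_1$ and $P_1$. Let class 2 use any of the multiplicative-decrease algorithms above. There are a capacity and a ratio $P_2/T_2$ such that, for all large $T_2$, the many-flow model on one small-buffer link has exactly one equilibrium, and this equilibrium is unstable.*

For example, let class 1 use (21), let class 2 use Scalable TCP with increment $0.01$, and take $21\le B\le157$. Both classes meet the design conditions of [1] at every window size. Yet, for suitable populations, delays and capacity, the only equilibrium is unstable.

## VI. A Design Guideline for Networks with an Arbitrary Number of Bottleneck Links

Consider admissible algorithms for which

$$w-d(w)\ \text{ is nondecreasing}.\tag{25}$$

This says that the slope of $d$ is at most one. Family (5) satisfies (25) when $n\le1$, because $1-n\beta w^{n-1}>0$ wherever $w-\beta w^n>0$. The argument below uses standard coupling and monotonicity methods.

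Let $\theta\le\theta'$. Run stationary packet-clock processes $U$ and $U'$ at these rates, so that every loss of $U$ is also a loss of $U'$.

Each loss either reaches the minimum window or removes a fixed positive amount or more. From any bounded set, therefore, $U'$ reaches $c$ within unit time with probability bounded away from zero. By stationarity, $U'$ almost surely returns to some bounded set at infinitely many integer times, so it reaches $c$ almost surely.

From that time on, (25) ensures that $U'\le U$. Hence $\sigma'$ is stochastically smaller than $\sigma$. Taking $\theta'=\theta$ shows that the stationary law is unique. In general, (9) shows that the mean window is nonincreasing in $q$.

Now compare two equilibria of an arbitrary network, and write $\delta$ for differences between them. The quantity $\Lambda_l=-\log(1-p_l)$ is a nondecreasing function of $y_l$. By (2),
$$\sum_l\delta\Lambda_l\,\delta y_l=\sum_j\frac{P_j}{T_j}\,\delta w_j\;\delta\big(-\log(1-q_j)\big)\le0 .$$
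Every term on the left is nonnegative, so all vanish. This forces $\delta\Lambda_l=0$ for every link, and the two equilibria coincide.

Finally, for real $z>0$, the change to the packet clock gives
$$r_z(x)=\mathbb E_x\int_0^\infty\exp\Big(-z\int_0^k\frac{dk'}{U_{k'}}\Big)dk .$$
By the same coupling, this is nondecreasing in $x$. Hence $G(z)\ge0$ by (10), and $\Delta(s)\ge1$ for all real $s>0$.

**Theorem 4.** *Suppose that every class is admissible and satisfies (25). Then the many-flow model has at most one equilibrium on every network, for all delays and any combination of small and intermediate buffers. On a single link, it has no positive real characteristic root.*

Theorem 4 does not exclude complex roots, and we do not claim that (25) implies stability.

The slope bound in (25) cannot be raised. For $n>1$, the decrement in (5) has slope at most $n$. By Proposition 1(a) and Theorem 1, both conclusions of Theorem 4 fail if the bound $1$ is replaced by any larger number, whatever positive upper bound is imposed on the increment.

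**Table I.** The many-flow model for family (5) with small buffers. Every row holds for all $\alpha>0$.

| Parameters | Network | Conclusion |
|---|---|---|
| $n\le1$ | Any | At most one equilibrium |
| $n>1$, $\tau\ge\tau_0(n)$ | One link of suitable capacity | At least three equilibria, one unstable |
| $B\tau>1$, $n\ge n_0(m,c,B)$ | One link of suitable capacity | At least three equilibria, one unstable |
| Either of the previous two rows | One suitable link shared with long-delay Reno, Compound or Scalable flows | A unique equilibrium, which is unstable |

## VII. Impact of Delay in the Acknowledgment Clock

Model (6) clocks each flow by its current window, whereas (1) uses the window one round-trip time earlier. For small $\alpha$, the throughput inversion does not depend on this choice.

Fix $q$, and consider (12). With the delayed clock, $V_t=U_{k(t)}$ and $\dot k(t)=V_{t-\epsilon}$, where $U$ is the same packet-clock process as before. Take a constant initial history. The total variation of $V$ up to time $t$ is at most $2c^{-m}k(t)+O(1)$. Hence
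$$\Big|\int_0^{k(t)}\frac{dk}{U_k}-t\Big|=\Big|\int_0^t\frac{V_{t'-\epsilon}-V_{t'}}{V_{t'}}\,dt'\Big|\le2\epsilon\,c^{-m-1}k(t)+O(1).$$

Divide by $k(t)$ and apply the ergodic theorem to $U$. Almost surely, every limit point of the reciprocal time-average window lies within $2\epsilon c^{-m-1}$ of $1/\bar v(\theta)$. Since $\epsilon\le\alpha W^{-m}$, the strict inequality (13) persists for the long-run averages once $\alpha$ is small enough.

This estimate is too weak to cover the value $\alpha=0.01$ in (21). Theorems 1–4 are asserted only for model (6).

## VIII. Contributions

We showed that the fluid-model conditions of [1] do not guarantee stability in the many-flow model, even within the proposed power-law family and on one link. For every $n>1$ there are members of the family whose throughput increases with loss over some range. They produce multiple equilibria on their own, and a unique unstable equilibrium when suitably mixed with a standard variant. Reducing the increment does not remove either effect. A decrement slope of at most one guarantees that there is at most one equilibrium on every network, and no larger slope bound does so.

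### A. Avenues for further research

It would be useful to find the smallest exponent $n$ that permits inversion for a given $m>0$ and $B$. We have not determined the stability of the outer equilibria in Theorem 1, or the nonlinear motion that follows the instability in Theorem 3. The behaviour of large finite populations near these equilibria also deserves study.

## Appendix

*Proof of uniqueness of the stationary law, (A1) and (A2) for the process (12).*

**(a) Regeneration.** Let $S$ be the first time $t>0$ at which $V_t=1$. Every loss leaves the window in $[c,\hat g]$. From there, the window reaches $1$ before the next loss with probability at least $e^{-\theta}$.

The number of losses before $S$ therefore has a geometric tail. The elapsed packet time $\int_0^SV_t\,dt$ has first and second moments bounded uniformly in the starting point and locally uniformly in $\theta$. The same holds for $S$, because $V\ge c$.

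The process is thus regenerative in both clocks. It has a unique stationary law, given by the usual average over a cycle. The law of a cycle is continuous in total variation as a function of the Poisson rate $\theta$. With the moment bounds, this shows that $\sigma_\theta$ is also continuous in total variation.

**(b) The limit $z\downarrow0$.** The strong Markov property gives
$$u_z(x):=r_z(x)-r_z(1)=\mathbb E_x\int_0^Se^{-zt}\big(V_t-z\,r_z(1)\big)\,dt .$$
Setting $x=1$ shows that $z\,r_z(1)\to\bar v$. Hence $u_z$ converges pointwise and boundedly to
$$u(x)=\mathbb E_x\int_0^S(V_t-\bar v)\,dt .$$
The supremum of $|u|$ is locally bounded in $\theta$. By (10),

$$G(0^+)=\theta\,\sigma(u-u\circ g).\tag{26}$$

Conditioning on the first loss gives the backward equation $z\,r_z-\mathcal Lr_z=v$. We integrate it in $v$ and pass to the limit. This shows that $u$ is $C^1$ and that $\mathcal Lu=\bar v-v$, or

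$$v^{1-m}u'(v)=\bar v-v+\theta v\,\big(u(v)-u(g(v))\big).\tag{27}$$

**(c) Proof of (A1).** Keep the function $u$ associated with $\theta$, and consider another rate $\theta'$. Then
$$\mathcal L_{\theta'}u=\bar v(\theta)-v-(\theta'-\theta)\,v\,(u-u\circ g).$$
Since $u$ is bounded and the right side grows at most linearly, its integral under $\mu_{\theta'}$ is zero. Therefore
$$\bar v(\theta')-\bar v(\theta)=-(\theta'-\theta)\,\bar v(\theta')\,\sigma_{\theta'}(u-u\circ g).$$
Letting $\theta'\to\theta$ and using part (a) gives $\bar v'=-\bar v\,\sigma(u-u\circ g)$, which is locally bounded. Together with (26), this proves (A1).

**(d) Proof of (A2).** Suppose $\bar v\ge1$. By part (c), it suffices to show that $u\ge u\circ g$.

Equation (27) gives $u'(c)>0$. At a first zero of $u'$ in $(c,\bar v)$, the right side of (27) would be positive, which is impossible. Hence $u$ increases on $[c,\bar v]$, and $u\ge u\circ g$ there.

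For $v\ge\bar v\ge1$ we have $g(v)=c$. On this range, (27) shows that $\chi=u-u(c)$ satisfies $\chi'\le\theta v^m\chi$. If $\chi$ were negative at some point of this range, it would tend to $-\infty$, contradicting the boundedness of $u$. Thus $u\ge u\circ g$ everywhere. ∎
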